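\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{A Matching Theorem for Behavioral Types\\ with Unknown Choice Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A population is a mixture of behavioral types, and the analyst knows which alternatives each type can choose. Kops, Manzini, Mariotti and Pasichnichenko show that the type distribution can generically be recovered, given the type-level choice probabilities, exactly when types can be matched to distinct alternatives. We prove a matching theorem in which these probabilities are unknown. Choices are observed on $J\geq100$ occasions and each type can choose fewer than $J$ alternatives. The number of types and the overlaps between them are arbitrary. The type distribution is generically determined up to finitely many possibilities if and only if every type can be assigned as many exclusive choice histories as it has unknown parameters. It is generically determined uniquely, up to labels, if and only if any one randomizing type can be given a spare history as well. Both statements become false if types may choose $J$ alternatives.\\
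\textbf{JEL codes:} C14, C38, D91\\
\textbf{Keywords:} stochastic choice, identification, latent classes, structural zeros, Hall's theorem.
\end{abstract}

\section{Introduction}

A behavioral theory is often precise about what an agent will never choose and silent about the frequencies of the remaining choices. An analyst who wants to measure the prevalence of different behaviors must then separate two unknowns: how many agents there are of each type, and how each type randomizes. This paper determines when the separation is possible in long panels of choices.

Kops, Manzini, Mariotti and Pasichnichenko \cite{KMMP}, henceforth KMMP, study the model
\begin{equation}\label{eq:oneshot}
p=M\pi,
\end{equation}
where $p$ lists observed choice shares, $\pi$ is the type distribution, and the columns of $M$ are type-level choice probabilities with a known pattern of zeros. By their main result (Theorem 1 in \cite{KMMP}), $\pi$ is generically identifiable if and only if types can be matched to distinct alternatives that they can choose.

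That theorem characterizes when $M$ has independent columns, so it concerns the recovery of $\pi$ \emph{given} $M$. To see why this matters, suppose that loyal consumers always buy $x$, while the others buy $x$ or $y$. A matching exists. Yet the share of $y$ is the mass of the second type times its probability of buying $y$, and neither factor is revealed. For unknown $M$, KMMP turn to repeated choices and derive a sufficient condition from Kruskal's theorem (their Theorem 10). That condition is far from necessary.

We obtain necessary and sufficient conditions. Types are now matched to \emph{histories} of choices, and a type needs one history for each of its unknown parameters. Theorem \ref{thm:finite} shows that such a matching is equivalent to identification up to finitely many possibilities. It also gives the dimension of the identified set and says which individual shares are determined. It allows any subset of the types to have known probabilities, and it contains the KMMP characterization as the case of one occasion with all probabilities known. Theorem \ref{thm:point} characterizes unique identification from the zero pattern alone.

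If some type has unknown probabilities, we require at least $100$ occasions, and more occasions than any such type has possible alternatives. Proposition \ref{prop:sharp} shows that the second requirement is sharp. The constant $100$ is not optimized.

\subsection{Related literature}

Dardanoni \emph{et al.} \cite{DMMT,DMMPT} use joint choice distributions to identify cognitive types. Like KMMP, they build on Kruskal \cite{Kruskal} and Allman \emph{et al.} \cite{AMR}. Lovitz and Petrov \cite{LP} generalize Kruskal's condition, and Wang and Yuan \cite{WY} strengthen it further using nonnegativity and supports. Anandkumar \emph{et al.} \cite{AHJK} use higher-order matchings to identify sparse topic models. All these conditions are sufficient ones.

When all $r$ types can choose the same $k$ alternatives, the model is a secant variety of a Segre variety, and each type has $d=1+J(k-1)$ parameters. Catalisano \emph{et al.} \cite{CGG} settle finite identification for $k=2$. Casarotti and Mella \cite{CM} deduce unique identification from finite identification with one more type. Blomenhofer and Casarotti \cite{BC1} prove finite identification for $r\leq k^J/d-d$, and in \cite{BC2} they extend their method to mixtures of different families, again with a gap between the necessary and the sufficient bounds. Mohammadi \emph{et al.} \cite{MST} show that a matroid union bounds the algebraic matroid of a join, and study when the bound is attained. Our contribution is an exact criterion, with no gap, for arbitrarily overlapping supports. It includes the failure of uniqueness, among real positive parameters, when the counting bound holds with equality.

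The proofs borrow several ideas. Lemma \ref{lem:stat} adapts the stationarity argument of \AA dlandsvik \cite{Adl}, Nenashev \cite{Nen} and \cite{BC1,BC2}. Ballico \cite{Bal} and Abo \emph{et al.} \cite{ABGO} close the gap left by that argument with a degeneration, for certain single varieties. The degeneration we use is the known collision of three double points; see Galuppi and Mella \cite{GM} and Galuppi and Oneto \cite{GO}. Lemma \ref{lem:sat} follows the logic of Rado's theorem \cite{Rado}. Uniqueness is proved by a version of the Hessian criterion of Chiantini and Ottaviani \cite{CO}, together with a leading-term argument in the style of Meshulam \cite{Mes}. The use of commuting matrices to construct measures is standard in the moment problem \cite{CF}.

\section{Framework and definitions}

There is a finite set $X$ of alternatives and a finite set $T$ of types. Type $t$ has share $\pi_t>0$ and a known nonempty \emph{support} $A_t\subseteq X$. On occasion $j\in\{1,\dots,J\}$ it chooses $x$ with probability $M_j(x,t)$, which is positive exactly when $x\in A_t$. Conditional on the type, choices on different occasions are independent. The analyst observes the share of each \emph{history} $h\in X^J$:
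\begin{equation}\label{eq:model}
p(h)=\sum_{t\in T}\pi_t\prod_{j=1}^J M_j(h_j,t).
\end{equation}
This is the multi-occasion model of KMMP with a possibility relation that is constant over time. The probabilities themselves may change freely between occasions.

A type is \emph{calibrated} if the analyst knows its choice probabilities, and \emph{free} otherwise. Types with a singleton support count as calibrated. The model is \emph{qualitative} if these are the only calibrated types. The number of unknowns attached to $t$, including its share, is
\[
d_t=\begin{cases}1&\text{if $t$ is calibrated},\\ 1+J(|A_t|-1)&\text{if $t$ is free}.\end{cases}
\]

The \emph{identified set} at a parameter $\theta=(\pi,M_1,\dots,M_J)$ consists of the parameters that have the same calibrated probabilities and generate the same $p$. A property is \emph{generic} if it holds for all $\theta$ outside a proper algebraic subset. A group of parameters is \emph{finitely identifiable} if generically it takes finitely many values on the identified set. It is \emph{generically identifiable} if generically it takes one value, up to relabeling free types with the same support.

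For $S\subseteq T$ put
\[
d(S)=\sum_{t\in S}d_t,\qquad H(S)=\bigcup_{t\in S}A_t^J,\qquad
\delta(S)=\max_{S'\subseteq S}\bigl(d(S')-|H(S')|\bigr).
\]
The empty set is allowed in the maximum, so $\delta(S)\geq0$.

\begin{defn}
A \emph{history matching} is a collection of pairwise disjoint sets $m(t)\subseteq A_t^J$ with $|m(t)|=d_t$ for all $t\in T$. There is a history matching \emph{with slack} if one exists and, for each free type $t$, some history matching leaves an element of $A_t^J$ unassigned.
\end{defn}

By Hall's theorem \cite{Hall}, a history matching exists if and only if
\begin{equation}\label{eq:hall}
d(S)\leq|H(S)|\qquad\text{for all }S\subseteq T,
\end{equation}
that is, if and only if $\delta(T)=0$. There is one with slack if and only if, in addition, \eqref{eq:hall} is strict whenever $S$ contains a free type.

\section{Characterizing identifiability}

\subsection{Finite identifiability}

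\begin{thm}\label{thm:finite}
Suppose that either no type is free, or $J\geq100$ and $|A_t|<J$ for every free type $t$. Then:

(i) Generically, the identified set is a smooth manifold of dimension $\delta(T)$.

(ii) The share $\pi_t$ is finitely identifiable if and only if $\delta(T\setminus\{t\})=\delta(T)$. Otherwise it generically takes a continuum of values on the identified set.

(iii) The distribution $\pi$ is finitely identifiable if and only if there exists a history matching. In that case $M_1,\dots,M_J$ are finitely identifiable too.
\end{thm}
\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

If $J=1$ and no type is free, a history matching is a type-to-alternative matching. The identified set is then convex, so it is finite only if it is a singleton. Part (iii) thus reduces to the generic characterization in Theorem 1 of KMMP.

Necessity of \eqref{eq:hall} is a parameter count. Sufficiency is harder than in the one-shot model, because the $d_t$ columns of the Jacobian that belong to a free type are all functions of the same few parameters. They cannot be specialized to the matched histories one at a time. We instead let some triples of types become nearly identical. The span of the columns of such a triple tends to a subspace with three freely movable dimensions, and these suffice to turn an approximate rank bound into an exact one.

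\subsection{Unique identifiability}

\begin{thm}\label{thm:point}
In a qualitative model with $J\geq100$ and $|A_t|<J$ for all $t$, the following are equivalent:

(i) The distribution $\pi$ is generically identifiable.

(ii) The parameters $\pi,M_1,\dots,M_J$ are generically identifiable.

(iii) There exists a history matching with slack.

\noindent If (iii) fails, then at every parameter in some nonempty open set, the identified set contains a type distribution that is not a rearrangement of $\pi$.
\end{thm}
\begin{proof}
See Appendix \ref{app:point}.
\end{proof}

One spare history therefore marks the boundary between finite and unique identification. Moreover, nothing is gained by treating the choice probabilities as nuisance parameters: the distribution of types is generically identifiable only when they are.

\subsection{The bound on supports}

\begin{prop}\label{prop:sharp}
For every $J\geq7$ there is a qualitative model with $|A_t|\leq J$ for all $t$ that has a history matching with slack, but in which $\pi$ is not finitely identifiable.
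\end{prop}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

\begin{rem}
Some absolute lower bound on $J$ is also needed. Three free types choosing from the same two alternatives on four occasions have $15$ parameters and $16$ histories, but are not finitely identifiable \cite{CGG}.
\end{rem}

\section{Applications}

Throughout this section the model is qualitative and $J\geq100$.

\begin{example}[Incomplete preferences]
KMMP consider agents who randomize among the best $l$ of $n$ ranked alternatives, with one type for each $l$. Allow instead $N_l$ types at level $l$, differing in how they randomize, and let $n<J$. By Theorem \ref{thm:point}, the model is generically identifiable if and only if $N_1\leq1$ and
\[
\sum_{l=1}^m N_l\bigl(1+J(l-1)\bigr)<m^J\qquad\text{for }m=2,\dots,n.
\]
This permits about $n^J/(1+J(n-1))$ types. Kruskal's condition permits fewer than $3n/2$ types on three occasions, and at most $2n^{J/2}$ if all $J$ occasions are grouped into three blocks.
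\end{example}

\begin{example}[Binary consideration sets]
This example isolates the role of overlaps. Let the alternatives be the vertices of a graph, and suppose that each edge is the support of $N$ types. Take $J=100$ and $N=(2^{100}-1)/101$, which is an integer. The types on an edge have $2^{100}-1$ parameters. They have $2^{100}-2$ histories to themselves, so they must also claim the constant history at one endpoint. Hence $\pi$ is generically identifiable if and only if the graph is a forest. It is finitely identifiable if and only if each component has at most one cycle.
\end{example}

\section{Concluding remarks}

In long panels, a matching condition on the zero pattern decides identification even when no type-level probability is known. We have not characterized identification for $3\leq J<100$, or for possibility relations that change over time. Proposition \ref{prop:sharp} shows that, once a free type can choose $J$ alternatives, counting histories is no longer enough.

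\clearpage
\appendix
\section{Proofs}

\subsection{Notation}\label{app:notation}

Let $V$ be the space of complex functions on $X^J$, and let $V_Z$ consist of those vanishing off $Z\subseteq X^J$. Functions on $B^J$, where $B\subseteq X$, are extended by zero. Let $Y_B$ be the smooth irreducible variety of \emph{product functions} $\prod_j u_j(h_j)$ on $B^J$ with all $u_j$ nowhere zero on $B$. Let $\cA_B$ be the space of \emph{additive functions} $\sum_j w_j(h_j)$ on $B^J$. Its dimension is $d_B=1+J(|B|-1)$, and the tangent space of $Y_B$ at $v$ is $v\cA_B$.

Write \eqref{eq:model} as $p=\sum_t v_t$ with $v_t\in Y_{A_t}$, so that $\pi_t=\sum_h v_t(h)$. We drop the constraint $\sum_t\pi_t=1$, which is harmless because the model is homogeneous and $p$ reveals total mass. Parameters are then the positive points of $Y=\prod_tY_{A_t}$, and these are Zariski dense. Put $L_t=v_t\cA_{A_t}$ if $t$ is free, $L_t=\mathbb Cv_t$ if $t$ is calibrated, and $U=\sum_tL_t$. Define
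\[
f(S)=|H(S)|+d(T\setminus S),\qquad \mu=\min_Sf(S)=d(T)-\delta(T).
\]
Clearly $\dim U\leq\mu$. The main task is to prove generic equality.

A set of histories is \emph{symmetric} if it is invariant under permutations of the occasions. The \emph{count vector} of a history records how often each alternative occurs in it; an \emph{orbit} is the set of histories with a given count vector. For $F\subseteq X$, let $F^\circ$ be the set of histories that use all the alternatives in $F$ and no others.

In Appendices \ref{app:stat}--\ref{app:rank} the hypothesis of Theorem \ref{thm:finite} is in force. The word \emph{support} means the support of a free type. Each support $B$ thus has $2\leq|B|<J$ and $d_B\leq(J-1)^2$. We set
\[
e=J^4,\qquad q_B=2^{|B|+3}e^2 .
\]

\subsection{Sums of generic subspaces}\label{app:stat}

Let $G$ be the group generated by permutations of occasions and by multiplication by elements of $Y_X$. Distinct histories define distinct characters of $Y_X$, so the $G$-invariant subspaces of $V$ are the $V_Z$ with $Z$ symmetric. A \emph{family} is an irreducible $G$-invariant subvariety of a Grassmannian of $V$.

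\begin{lem}\label{lem:stat}
Let $Z_0$ be symmetric, and let $\cF_1,\dots,\cF_m$ be families whose members have dimension at most $e$. Let $E$ be the sum of $V_{Z_0}$ and of $n_i$ independently chosen generic members of each $\cF_i$. For any $\cR\subseteq\{1,\dots,m\}$ there is a symmetric $Z\supseteq Z_0$ such that
\begin{equation}\label{eq:stat}
\dim E\geq|Z|+\sum_in_ir_i-e\sum_{i\in\cR}r_i-e\sum_{i\notin\cR}z_i,
\end{equation}
where $z_i=\dim(L\cap V_Z)$ and $r_i=\dim L-z_i$ for generic $L\in\cF_i$.
\end{lem}
\begin{proof}
Write $E(\nu)$ for the sum with multiplicity vector $\nu$, and $a_i(\nu)=\dim(L\cap E(\nu))$ for a further generic $L\in\cF_i$. Each $a_i$ is nondecreasing. The increment $a_i(\nu+\mathbf1_j)-a_i(\nu)$ is symmetric in $i$ and $j$, being minus a mixed second difference of $\dim E(\nu)$. Start from any $\nu^0$. While some increment is positive, raise the corresponding $\nu_i$ and $\nu_j$ by one (only once if $i=j$). Whenever $\nu_i$ rises, so does $a_i$. The process therefore stops at some $\nu$ with $0\leq\nu_i-\nu_i^0\leq a_i(\nu)\leq e$.

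Now adding a generic member of any family to $E(\nu)$ leaves $L\cap E(\nu)$ unchanged. So does substituting it for an existing member of that family, since the new intersection lies in the old one and has the same dimension. Substituting all members in turn shows that $L\cap E(\nu)$ lies in every generic copy of $E(\nu)$, and hence in every copy of maximal dimension. The intersection of these copies is $G$-invariant, so it equals $V_Z$ for a symmetric $Z\supseteq Z_0$. Thus $L\cap E(\nu)=L\cap V_Z$ and $a_i(\nu)=z_i$.

If $L$ is one of the members of $E(\nu)$, then $V_Z$ and the other members lie in a generic copy of $E(\nu)$ chosen independently of $L$. The members are therefore independent modulo $V_Z$, and
\[
\dim E(\nu)=|Z|+\sum_i\nu_ir_i .
\]

To conclude, discard the families $i\in\cR$ with $n_i<e$, whose net contribution to \eqref{eq:stat} is nonpositive. Take $\nu_i^0=n_i-e$ for the other $i\in\cR$, so that $n_i-e\leq\nu_i\leq n_i$. Take $\nu_i^0=n_i$ for $i\notin\cR$. Deleting the $\nu_i-n_i\leq e$ added members of such a family lowers the dimension by at most $(\nu_i-n_i)(r_i+z_i)$. This gives \eqref{eq:stat}.
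\end{proof}

\subsection{Four families of subspaces}

Fix a support $B$, and write $k=|B|$, $d=d_B$ and $\cA=\cA_B$. Let $m=J-k+1\geq2$. Fix a vector $\beta$ on $B$ with two entries $\lceil m/2\rceil$, $\lfloor m/2\rfloor$ and all others equal to one. Its entries sum to $J-1$. Let $C_B\subseteq B^\circ$ be the symmetric set of histories with count vector $\beta+\mathbf1_x$ for some $x\in B$.

Let $\cQ$ be the space spanned by the functions on $B^J$ that depend on at most two occasions, and let $\cN\subseteq\cQ$ consist of those vanishing on $C_B$. For $\xi,\eta\in\cA$ with $1,\xi,\eta$ independent, choose a complement $\cA'$ of $\langle1,\xi,\eta\rangle$ in $\cA$. Let $\cP_i$ be the space of polynomials of degree at most $i$ in $\xi,\eta$. For $v\in Y_B$ define the \emph{core} and the \emph{hull}
\[
K=v(\cP_2+\cP_1\cA'),\qquad P=v(\cP_3+\cP_1\cA').
\]
They do not depend on the choice of $\cA'$.

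\begin{lem}\label{lem:central}
(i) Every orbit in $C_B$ has at least $4q_BJ^4$ elements.

(ii) $\cN\cap\cA=0$ and $\dim\cN\leq k(k-1)/2$.

(iii) For generic $\xi,\eta$, we have $\dim K=3d-3$ and $\dim P=3d+1$, and restriction to $C_B$ is injective on $P$.
\end{lem}
\begin{proof}
(i) Each orbit has at least $(J-1)!/(\lceil m/2\rceil!\lfloor m/2\rfloor!)$ elements. This number is at least $2^{J-1}/J$ for $k=2$, and it at least doubles when $k$ increases by one. It is therefore at least $2^{k+J-3}/J$. This exceeds $4q_BJ^4=2^{k+5}J^{12}$, since $2^{J-8}>J^{13}$ for $J\geq100$.

(ii) For any $j$, fix choices with count vector $\beta$ on the other occasions. Then $h_j$ can vary freely within $C_B$. An additive function vanishing on $C_B$ is thus constant, hence zero.

For $g\in\cQ$ and $i\neq j$, the mixed differences of $g$ in $h_i$ and $h_j$ define a bilinear form $g_{ij}$ on the $(k-1)$-dimensional space spanned by the vectors $\mathbf1_x-\mathbf1_y$. The function $g$ is additive exactly when all these forms vanish. Let $g\in\cN$, let $i,i',j$ be distinct, and let $x\neq y$. Take a history with $h_i=x$ and $h_{i'}=y$ whose count vector off $j$ is $\beta$. Exchanging $h_i$ with $h_{i'}$, and changing $h_j$, keep it in $C_B$. The mixed difference for these two moves gives $g_{ij}=g_{i'j}$. As $g_{ji}$ is the transpose of $g_{ij}$, all the $g_{ij}$ equal a single symmetric form. This form determines $g$, which proves the bound.

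(iii) One pair $\xi,\eta$ suffices. No entry of $\beta$ exceeds $J/2$, so some history in $C_B$ has $h_{2l-1}=x_l\neq h_{2l}$ for $l=1,\dots,6$. Put
\[
\xi=\sum_{l=1}^3\mathbf1[h_{2l-1}=x_l],\qquad \eta=\sum_{l=4}^6\mathbf1[h_{2l-1}=x_l].
\]
Suppose that $g=c(\xi,\eta)+\xi w_1+\eta w_2+w_0$ vanishes on $C_B$, where $c$ is a cubic form and $w_i\in\cA$. Exchanging choices within the six pairs produces a six-dimensional cube in $C_B$. On it, additive functions are affine, and $\xi,\eta$ are sums of three coordinates each. Third differences give $c=0$. So $g\in\cN$, and $g_{13,14}=0$. By the proof of (ii), $g$ is additive.

A difference in $h_1$ now shows that $w_1+\alpha\xi+\alpha'\eta$ depends only on $h_1$, for some constants $\alpha,\alpha'$. The same holds for $h_3$, with the same constants, as one sees by varying $h_5$ and $h_7$. Hence $w_1\in\cP_1$, and likewise $w_2\in\cP_1$. Thus $g$ is a quadratic form in $\xi,\eta$ plus an additive function. Second differences on the cube show that the form is zero, and the additive part is zero by (ii). The spaces $\cP_3,\cA',\xi\cA',\eta\cA'$ are therefore independent on $C_B$, with dimensions $10,d-3,d-3,d-3$.
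\end{proof}

Let $\cQ'$ be the sum of $\cA$ and the orthogonal complement of $\cA+\cN$ in $\cQ$. It is invariant under permutations of occasions and satisfies $\cQ=\cQ'\oplus\cN$. We obtain four families on $B$, whose generic members are $v\cA$, $K$, $P$ and $v\cQ'$. In each case a generic member has dimension at most $e$ and restricts injectively to $C_B$.

The quotient $P/K$ is the space of binary cubic forms in $\xi,\eta$.

\begin{lem}\label{lem:collide}
Every hyperplane $R$ of $P$ that contains $K$ is a limit of sums of three tangent spaces of $Y_B$. If $v>0$ and $\xi,\eta$ are real, there is a nonempty open set of real hyperplanes that are limits of such sums at positive points.
\end{lem}
\begin{proof}
Take three non-collinear real points $(a_l,b_l)$, and put $\ell_l=a_l\xi+b_l\eta$. The tangent space at $v\exp(s\ell_l)$ is $v\exp(s\ell_l)(\cP_1+\cA')$. As $s\to0$, the span of the three functions $\exp(s\ell_l)$ tends to $\cP_1$.

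Regard $\xi,\eta$ as variables, and pair a polynomial $u$ with a power series $g$ by $(u(\partial)g)(0)$. A polynomial annihilates the nine series $\exp(\ell_l)\{1,\xi,\eta\}$ exactly when it is singular at the three points. In degree at most three, the only such polynomial up to scale is the product of the three sides of the triangle. The truncations of the nine series to degree three are therefore independent, and they project onto $\cP_2$. The kernel of this projection consists of the cubic forms annihilated by the leading form of the product. After the rescaling by $s$, the span of the nine series tends to $\cP_2$ plus this kernel.

The limit of the three tangent spaces thus contains, and by dimension equals, the corresponding hyperplane $R$. Every real binary cubic with three distinct real roots is such a leading form. These cubics form a nonempty open set, which is Zariski dense.
\end{proof}

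\subsection{A counting lemma}

Fix a symmetric set $Z$. For any set $B$ with $2\leq|B|<J$, put
\[
\omega_B=\frac1{d_B}\dim\{w\in\cA_B:w=0\text{ on }B^J\setminus Z\}.
\]
Then $\dim(v\cA_B\cap V_Z)=d_B\omega_B$, and $\omega_B=1$ exactly when $B^J\subseteq Z$. For nonempty $F$, let $\omega(F)$ be the largest value $\omega_B<1$ with $B\supseteq F$, or $0$ if there is none. The next lemma is where the bound $|B|<J$ matters most.

\begin{lem}\label{lem:count}
Let $\cD$ be a collection of sets, closed under taking nonempty subsets, with $F^J\subseteq Z$ for all $F\in\cD$. Summing over nonempty $F\notin\cD$ with $|F|<J$, we have
\[
\sum_F|F^\circ|\,\omega(F)\leq(1-J^{-2})\sum_F|Z\cap F^\circ|.
\]
\end{lem}
\begin{proof}
Give each $F$ in the sum the charge $|F^\circ|\omega(F)$. We redistribute the charges so that $F$ ends with at most $(1-J^{-2})|Z\cap F^\circ|$. Call $F$ \emph{open} if $F^\circ\not\subseteq Z$. For open $F$, let $k=|F|$, and let $k-\varepsilon_F\geq1$ be the rank of the count vectors of $F^\circ\setminus Z$.

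\emph{Bounds for open sets.} Suppose that $w\in\cA_F$ vanishes on $F^\circ\setminus Z$. Exchanging two choices in a history of this set shows that $w_i(x)-w_i(y)$ does not depend on $i$. Hence $w(h)=\sum_ju(h_j)$ for some $u$, and such functions $w$ form a space of dimension $\varepsilon_F$. Consequently, for $B\supseteq F$,
\begin{equation}\label{eq:lower}
d_B(1-\omega_B)\geq d_F-\varepsilon_F\geq1+(J-1)(k-1).
\end{equation}
Call $x\notin F$ \emph{blocked} for $F$ if $Z$ contains every nonconstant history in $(F\cup\{x\})^J$ that uses $x$. Suppose that $w\in\cA_B$ vanishes off $Z$ and on $F^J$. We may take all $w_j$ to be zero on $F$. If $x\in B\setminus F$ is not blocked, then for some $1\leq a<J$ the sum of any $a$ of the numbers $w_j(x)$ is zero, so all of them are zero. Hence, if $b$ elements of $B\setminus F$ are blocked,
\begin{equation}\label{eq:upper}
d_B\omega_B\leq\varepsilon_F+Jb.
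\end{equation}

In a history of $F^\circ$, the number of occasions whose choice occurs more than once lies between $J-k+1$ and $2(J-k)$. Letting the choice on such an occasion range over $F$ gives a \emph{line} of $k$ histories in $F^\circ$. Their count vectors are linearly independent, so at least $\varepsilon_F$ of them are in $Z$. Counting incidences between histories and lines gives
\begin{equation}\label{eq:density}
|Z\cap F^\circ|\geq\frac{\varepsilon_F}{2k}|F^\circ|.
\end{equation}
Replacing that choice by some $x\notin F$ instead gives a history in $(F\cup\{x\})^\circ$, and each history arises in at most $k$ ways. Hence
\begin{equation}\label{eq:growth}
(J-k+1)|F^\circ|\leq k\,|(F\cup\{x\})^\circ|.
\end{equation}

\emph{Transfers.} For each open $F$ with $\omega(F)>0$, choose $B$ attaining $\omega(F)$. For every blocked $x\in B\setminus F$, move the charge $J|F^\circ|/d_B\leq|F^\circ|/k$ from $F$ to $F\cup\{x\}$. The recipient is not open, is not in $\cD$, and has fewer than $J$ elements. By \eqref{eq:upper} and \eqref{eq:density}, $F$ keeps at most $|F^\circ|\varepsilon_F/d_F\leq(4/J)|Z\cap F^\circ|$, which is small enough.

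Now let $D$ be a set that is not open, so that $Z\cap D^\circ=D^\circ$. Its initial charge is at most $(1-(J-1)^{-2})|D^\circ|$. This settles the case in which it receives nothing. If $|D|=2$, it receives at most $2$, which is less than $((J-1)^{-2}-J^{-2})(2^J-2)$.

If $|D|\geq3$, it receives from at most one set. Indeed, if $D\setminus\{x'\}$ is open and $x\neq x'$, then $x$ is not blocked for $D\setminus\{x\}$. Let the sender have $k\geq2$ elements. By \eqref{eq:lower}, the initial charge of $D$ is at most
\[
\Bigl(1-\frac1{(J-1)^2}-\frac{k-1}{J-1}\Bigr)|D^\circ|.
\]
By \eqref{eq:growth}, the transfer is at most $|D^\circ|/(J-k+1)\leq|D^\circ|(k-1)/(J-1)$. The total is small enough.
\end{proof}

\subsection{The generic rank}\label{app:rank}

Let $N_B$ be the number of free types with support $B$. Call $B$ \emph{large} if $N_B>3q_B$, and \emph{small} otherwise. For each large $B$, set aside $q_B$ disjoint \emph{triples} of these types, and give each triple its own generic core and hull. The other free types are \emph{single}. Every support has at least one single type.

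Take a set $T_0$ of calibrated types and a set $\cS$ of large supports. Let $E(T_0,\cS)$ be the sum of $V_{H(T_0)}$, the generic spaces $L_t$ of the single types, the hulls of the triples with support in $\cS$, and the cores of the other triples. Let $n_0$ be the number of calibrated types outside $T_0$, and put
\[
\Lambda=\dim E(T_0,\cS)+n_0+3\sum_{B\text{ large},\,B\notin\cS}q_B.
\]

\begin{lem}\label{lem:key}
(i) $\Lambda\geq\mu$. If $\Lambda=\mu$, then $\cS$ is the set of large supports of the free types in some minimizer of $f$. Both claims remain true if one hull in $E(T_0,\cS)$ is replaced by its core.

(ii) Suppose that the model is qualitative and $\cS=\varnothing$. Enlarge one summand, either a core to its hull or some $L_t$ to $v_t\cQ'$, and let this raise the dimension of that summand by $g$. With $\Lambda$ computed from the enlarged sum, $\Lambda\geq\mu+g$.
\end{lem}
\begin{proof}
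If no type is free, then $\Lambda=f(T_0)$ and there is nothing to prove. Otherwise apply Lemma \ref{lem:stat} with $Z_0=H(T_0)$. Let $\cR$ consist of the families whose support lies in a member of $\cS$ or in $A_t$ for some $t\in T_0$. The \emph{error} of a support is the sum of the subtracted terms in \eqref{eq:stat} over its families. It is at most $4e^2$.

Call a large support $B$ \emph{full} if $B^J\subseteq Z$. Call a nonempty set \emph{absorbed} if it lies in a full support or in $A_t$ for some $t\in T_0$. A large support is absorbed exactly when it is full. Call a support $F$ \emph{clean} if $Z\cap C_F=\varnothing$. A clean support is not absorbed, and all its families have $z_i=0$.

For $0<\tau<1$, let $S_\tau$ consist of $T_0$, the free types with an absorbed support, and the free types with a large support $B$ such that $\omega_B>\tau$. For a support $F$, put
\[
b_F=\begin{cases}0&\text{if $F$ is absorbed},\\ N_Fd_F(1-\omega_F)&\text{if $F$ is large and not absorbed},\\ N_Fd_F&\text{if $F$ is small and not absorbed}.\end{cases}
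\]
Then $\int_0^1d(T\setminus S_\tau)\,d\tau=n_0+\sum_Fb_F$. If a set $F$ is not absorbed, a history in $F^\circ$ belongs to $H(S_\tau)$ only for $\tau<\omega(F)$. If $F$ is absorbed, then $F^\circ\subseteq Z$. Lemma \ref{lem:count}, with $\cD$ the absorbed sets, therefore gives
\[
\int_0^1|H(S_\tau)|\,d\tau\leq|Z|-J^{-2}\sum_{\substack{F\text{ a support,}\\ \text{not absorbed}}}|Z\cap F^\circ|.
\]
Let $c_F$ be the sum of the ranks $r_i$ of the summands with support $F$, plus $3q_F$ if $F$ is large and not in $\cS$. Let $s_F=c_F-b_F$ if $F$ is absorbed, and $s_F=c_F-b_F+J^{-2}|Z\cap F^\circ|$ otherwise. Combining the above with \eqref{eq:stat},
\begin{equation}\label{eq:account}
\Lambda\geq\int_0^1f(S_\tau)\,d\tau+\sum_F\bigl(s_F-\text{error of }F\bigr).
\end{equation}
There are three cases for a support $F$.
\begin{itemize}
\item If $F$ is absorbed, then $s_F\geq0$, and $s_F=3q_F$ if $F$ is full and not in $\cS$.
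\item If $F$ is clean, then $s_F\geq0$, and $s_F\geq q_F-4$ if $F\in\cS$. This is because a core and a hull have dimensions $3d_F-3$ and $3d_F+1$. An enlargement on $F$ adds $g$ to $s_F$.
\item Otherwise, $Z$ contains an orbit in $C_F$. Counting only single types if $F$ is large, and none if it is small, gives $c_F-b_F\geq-3q_FJ^2$. By Lemma \ref{lem:central}(i), $s_F\geq q_FJ^2$.
\end{itemize}
Call a support $B$ a \emph{payer} if it is full and not in $\cS$, or is in $\cS$ and not full, or is neither absorbed nor clean. Every payer has $s_B\geq q_B-4$.

Every support $F$ with a positive error lies in a payer. If $F$ is absorbed, its families have $r_i=0$, so they are not in $\cR$; hence $F$ lies in a full support outside $\cS$. If $F$ is clean, its families have $z_i=0$, so they are in $\cR$; hence $F$ lies in a member of $\cS$, which cannot be full. In the remaining case $F$ is itself a payer.

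The subsets of a payer $B$ have total error at most $2^{|B|}\cdot4e^2=q_B/2$, and $q_B/2-4>e$. So if there is a payer, \eqref{eq:account} gives $\Lambda>\mu+e$, and all claims hold.

If there is no payer, all errors vanish, the full supports are exactly those in $\cS$, and every support is absorbed or clean. Then $S_\tau$ is a fixed set $S$ whose large supports form $\cS$, and $\Lambda\geq f(S)$. This proves (i). In (ii) no support is absorbed, so the enlarged summand has a clean support, and $\Lambda\geq f(S)+g$.
\end{proof}

For each triple $i$, choose a generic hyperplane $R_i$ of its hull $P_i$ that contains its core $K_i$. Let
\[
U_0=\sum_{t\text{ single or calibrated}}L_t+\sum_iR_i.
\]
Call the $R_i$ and the lines $L_t$ of calibrated types the \emph{movable} summands. The core of such a line is $0$, and its hull is $V_{A_t^J}$. A movable summand is \emph{saturated} if its hull lies in $U_0$. By symmetry, triples with the same support are all saturated or all unsaturated. Let $T_0$ be the set of saturated calibrated types, and $\cS$ the set of supports of saturated triples.

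\begin{lem}\label{lem:sat}
The quotient $U_0/E(T_0,\cS)$ is the direct sum of the unsaturated summands modulo their cores, so that $\dim U_0=\Lambda$. Generically, $\dim U=\dim U_0=\mu$.
\end{lem}
\begin{proof}
Let $i$ be an unsaturated summand, and let $U_0^i$ be the sum with this summand replaced by its core. If $i$ is a triple, then $P_i\cap U_0^i=K_i$. Otherwise the generic hyperplane $R_i$ would span $P_i$ together with $P_i\cap U_0^i$, and $i$ would be saturated. If $i$ is a calibrated type, the image of its hull in $V/U_0^i$ has dimension at least two, because product functions span the hull.

In either case the summand is independent of $U_0^i$ modulo its core, and the intersection of the spaces $U_0$ over generic choices of this summand is $U_0^i$. The second fact shows that each saturated hull lies in $U_0^i$. The first shows that $\bigcap_iU_0^i$ is the sum in which all unsaturated summands are replaced by their cores. This sum contains the saturated hulls, so it equals $E(T_0,\cS)$. The first claim follows.

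By Lemma \ref{lem:collide} and lower semicontinuity of rank, $\dim U\geq\dim U_0$ generically. Lemma \ref{lem:key}(i) gives $\mu\leq\Lambda=\dim U_0\leq\dim U\leq\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\begin{proof}
Identified sets are the positive parts of the fibers of the map that sends $(v_t)\in Y$ to $\sum_tv_t$ together with the lines $L_t$ of the calibrated types. The kernel of its differential is the space of \emph{relations}: tuples $(\zeta_t)$ with $\zeta_t\in L_t$ and $\sum_t\zeta_t=0$. By generic smoothness, the differential has maximal rank along the whole fiber through a generic point. The identified set is then a smooth manifold whose tangent vectors are the real relations. By Lemma \ref{lem:sat} its dimension is $d(T)-\mu=\delta(T)$. This proves (i).

Applying Lemma \ref{lem:sat} to $T\setminus\{t\}$ shows that generically the relations with $\zeta_t=0$ form a space of dimension $\delta(T\setminus\{t\})$. If this equals $\delta(T)$, then $\zeta_t=0$ in every relation at generic points. By continuity the same holds wherever the rank is maximal. So $v_t$ is constant on each of the finitely many components of the identified set.

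Otherwise, take a point of maximal rank and a relation with $\zeta_t\neq0$. Since $Y_X$ spans $V$, some $\lambda\in Y_X$ satisfies $\sum_h\lambda(h)\zeta_t(h)\neq0$. Multiplying all $v_s$ and $\zeta_s$ by $\lambda$ gives a point of maximal rank with a relation that changes $\pi_t$. The existence of such a relation is an open condition on the locus of maximal rank, so it is generic. Thus $\pi_t$ takes a continuum of values on the identified set. This proves (ii).

If $\delta(T)=0$, the identified set is finite. If $\delta(T)>0$, some relation has a nonzero component, and the previous paragraph applies. This proves (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:point}}\label{app:point}

Clearly (ii) implies (i). If there is no history matching, the final assertion follows from Theorem \ref{thm:finite}. Assume from now on that there is one. Then $\mu=d(T)$, the sum defining $U_0$ is direct, and the minimizers of $f$ are the \emph{tight} sets, for which \eqref{eq:hall} is an equality. Every calibrated type is saturated. Write $E=E(T_0,\varnothing)$. By Lemma \ref{lem:key}(ii), the sum defining $E$ remains direct after one summand is enlarged.

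\subsubsection*{Slack implies uniqueness}

\begin{proof}
Suppose that no tight set contains a free type. By Lemmas \ref{lem:key}(i) and \ref{lem:sat}, no triple is saturated. For a linear functional $\varphi$ that vanishes on $L_t$, with $t$ free, its \emph{Hessian at $t$} is the form $(w,w')\mapsto\varphi(v_tww')$ on $\cA_{A_t}/\mathbb C$.

\emph{Step 1: for each single type $t$, some $\varphi\in E^\perp$ has a nondegenerate Hessian at $t$.} Let $k=|A_t|$. Use as a basis of $\cA_{A_t}/\mathbb C$ the indicators $\mathbf1[h_j=x]$, omitting one alternative. Functionals on $\cQ/\cA$ then correspond to symmetric matrices supported on the edges of the complete $J$-partite graph with parts of size $k-1$. This graph has degree $\Delta=(J-1)(k-1)\geq k(k-1)$. Since $E\cap v_t\cQ'=L_t$, the Hessians of elements of $E^\perp$ form a subspace of codimension at most $\dim\cN\leq\Delta/2$.

Scale row and column $a$ by $s^{\gamma_a}$, where the sums $\gamma_a+\gamma_b$ are distinct for distinct edges, and let $s\to0$. The subspace tends to a coordinate subspace that omits at most $\Delta/2$ edges. It suffices to find a nonsingular matrix in this limit.

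Take a permutation of the vertices that moves each vertex along an edge and has a $2$-cycle. For instance, exchange two parts and permute the others cyclically. Conjugate it by a uniformly random automorphism of the graph. Each directed edge is used with probability $1/\Delta$, so the expected number of uses of omitted edges is at most one. If any edge is omitted, this number is at least two with positive probability. Hence some permutation uses no omitted edge. Its monomial appears in the determinant of the general symmetric matrix on the remaining edges, because the permutations with the same monomial differ by reversing cycles and have the same sign.

\emph{Step 2: at a generic parameter, some $\varphi\in U^\perp$ has a nondegenerate Hessian at every free type.} Fix $E$ and the hulls, and let $n$ be the number of triples. Consider the pairs $((R_i),\varphi)$ with $\dim U_0=\mu$ and $\varphi\in U_0^\perp$. They form an irreducible variety of dimension $3n+\dim U_0^\perp=\dim E^\perp$. No triple is saturated, so a generic pair has $R_i=P_i\cap\ker\varphi$ for every $i$. The projection to $E^\perp$ is thus generically injective, and hence dominant. By Step 1, some pair has a nondegenerate Hessian at a given single type $t$.

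By Lemma \ref{lem:collide}, $U_0$ is a limit of spaces $U$ of dimension $\mu$, so $\varphi$ is a limit of elements of their annihilators. Nondegeneracy at $t$ is therefore a nonempty open condition on the irreducible variety of pairs $(\theta,\varphi)$ with $\theta\in Y$, $\dim U=\mu$ and $\varphi\in U^\perp$. By symmetry this holds for every free type. Intersecting these open sets proves the claim.

\emph{Step 3: uniqueness.} Let $\Sigma$ be the closure of the image of $Y$, so that $\dim\Sigma=\dim Y$. A generic $p\in\Sigma$ is a smooth point, and all its preimages lie in the dense open set given by Step 2. Let $(v_t)$ and $(v_t')$ be two preimages. Near each, the map to $\Sigma$ is a local isomorphism. So $(v_t')$ is locally a holomorphic function of $(v_t)$, and both points have the same space $U$, the tangent space of $\Sigma$. Choose $\varphi\in U^\perp$ with nondegenerate Hessians at the free $v_s'$.

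Rescale one $v_t$. This leaves $U$ unchanged, so $\varphi(v_s'w)=0$ persists for all $w\in\cA_{A_s}$. Differentiating, and using nondegeneracy, we find that the derivative of each $v_s'$ is a multiple of $v_s'$. These derivatives sum to $v_t$. Hence the $v_t$ and the $v_s'$ are two bases of the same space $\Pi$. Locally we can write $v_s'=\sum_tc_{st}v_t$, where $(c_{st})$ is holomorphic and invertible and $\sum_sc_{st}=1$.

Now move a free $v_t$ in a direction $\zeta\in L_t\setminus\mathbb Cv_t$. Modulo $\Pi$, the derivative of $v_s'$ is $c_{st}\zeta$, and $\zeta\notin\Pi$. But $U/\Pi$ is the direct sum of the spaces $L_s'/\mathbb Cv_s'$. So exactly one $c_{st}$ is nonzero. It equals one, and its row $s=\sigma(t)$ is a free type. Invertibility makes $\sigma$ a permutation of the free types.

It follows that $v'_{\sigma(t)}-v_t$ is a combination of the vectors of calibrated types, and so is supported on constant histories. The two product functions then have the same support. Their ratio equals one at all nonconstant histories, so each of its factors is constant, and $v'_{\sigma(t)}=v_t$. The calibrated types have distinct supports by \eqref{eq:hall}, so their shares agree as well. This proves (ii).
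\end{proof}

\subsubsection*{Without slack, uniqueness fails}

\begin{proof}
Take a minimal tight set containing a free type. We may assume that it is $T$, since the other types can be given the same values in both explanations of the data. Work in $V_{H(T)}=U_0$.

Let $A$ be a maximal support and $d=d_A$. Applying \eqref{eq:hall} to the types whose support is not $A$, and using tightness, gives $N_Ad\geq|A^\circ|$. By Lemma \ref{lem:central}(i), $A$ is large. Let triple $1$ have support $A$ and data $v,\xi,\eta$. Let $W$ be the sum of all the summands of $U_0$ other than $R_1$, and put $U^-=W\oplus K_1$. Then $\dim U^-=\mu-3$, and $(P_1\cap U^-)/K_1$ is spanned by a single cubic form $c$.

Choose all data real and generic, with positive product functions and with hyperplanes in the open sets of Lemma \ref{lem:collide}. Then $W$ is a limit of sums of spaces $L_t$ at positive values of the types outside triple $1$.

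\emph{Step 1: we may assume that $c$ is not a cube.} Apply the saturation argument of Lemma \ref{lem:sat} to $U^-$, treating $K_1$ as fixed. Let $\cS$ be the resulting set of saturated supports. If $A\in\cS$, then $\dim U^-$ is the value of $\Lambda$ with one hull replaced by its core. By Lemma \ref{lem:key}(i) this is at least $\mu$, a contradiction. So $A\notin\cS$ and $\Lambda=\dim U^-+3=\mu$. Then $\cS$ is the set of large supports of a tight set other than $T$. By minimality, $\cS=\varnothing$. Hence $U^-/E=\bigoplus_{i\neq1}R_i/K_i$, and this sum stays direct when any one $R_i$ is replaced by $P_i$.

Take a real $y\in(P_1\cap U^-)\setminus K_1$. Since $P_1\cap E=K_1$, it has a nonzero component in some $R_i/K_i$. The space $(P_1\cap(U^-+P_i))/K_1$ is a plane of binary cubics, and a plane contains at most two lines of cubes. So there is a real $y'\in P_1\cap(U^-+P_i)$, arbitrarily near $y$, whose class is not a cube. Its component in $P_i/K_i$ lies in a real hyperplane $R_i'$ near $R_i$. Replace $R_i$ by $R_i'$. The sum $U_0$ stays direct, $W$ is still a limit as above, and $c$ becomes the class of $y'$.

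\emph{Step 2: two measures.} Identify the cubic $m_0\xi^3+3m_1\xi^2\eta+3m_2\xi\eta^2+m_3\eta^3$ with $m\in\mathbb R^4$, and put
\[
Q(m)=m_1^2+m_2^2-m_0m_2-m_1m_3.
\]
A real cubic that is not a cube has a simple real linear factor. A linear change of $\xi,\eta$ therefore brings $c$ to the form $3m_1\xi^2\eta+m_3\eta^3$ with $m_1\neq0$. After rescaling $\eta$ we have $Q(c)\neq0$.

Consider a probability measure on three points $(a_l,b_l)$, with weights $w_l>0$, mean zero and identity covariance. Let $m=\sum_lw_l\ell_l^3$, where $\ell_l=a_l\xi+b_l\eta$. In the orthonormal basis $1,a,b$, multiplication by $a$ and by $b$ have the matrices
\[
\begin{pmatrix}0&1&0\\1&m_0&m_1\\0&m_1&m_2\end{pmatrix},\qquad
\begin{pmatrix}0&0&1\\0&m_1&m_2\\1&m_2&m_3\end{pmatrix}.
\]
These commute if and only if $Q(m)=1$. Conversely, if $Q(m)=1$, their joint spectral measure at the first basis vector is a measure of this kind with the given $m$.

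The proof of Lemma \ref{lem:collide} shows that the map from $(w_l,a_l,b_l)_{l}$ to $\sum_lw_l\exp(\ell_l)$, truncated to degree three, has rank nine. It also shows that the further truncation to degree two has rank six. With the lower moments held fixed, the first-order variations of $m$ therefore fill the tangent hyperplane of the quadric $\{Q=1\}$.

Choose $m$ on this quadric with $Q(m,c)\neq0$, where $Q(\cdot,\cdot)$ is the polar form. As $Q(c)\neq0$, the line $m+\mathbb Rc$ meets the quadric transversally at two points. Say that a map between manifolds of equal dimension has a \emph{regular double point} if it takes the same value at two distinct points where its differential is invertible. This property survives small $C^1$ perturbations. We have shown that the degree-three truncation, taken modulo $c$, has a regular double point given by two different measures.

\emph{Step 3: two parameters.} For small $s>0$, parametrize the three types of triple $1$ by
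\[
u_l=w_l\,v\exp(s^4\ell_l+s^7g_l),\qquad g_l\in\cA'\text{ real}.
\]
Then
\[
\sum_lu_l=v\sum_lw_l\Bigl(1+s^4\ell_l+s^7g_l+\tfrac12s^8\ell_l^2+s^{11}\ell_lg_l+\tfrac16s^{12}\ell_l^3\Bigr)+O(s^{14}).
\]
A complement of $W$ is given by $K_1$ together with $v$ times a space of cubic forms complementary to $c$. Project onto it along $W$; this sends $vc$ into $K_1$. Divide the components corresponding to the six displayed terms by $1,s^4,s^7,s^8,s^{11},s^{12}$. As $s\to0$, the resulting map converges, in $C^1$ on compact sets, to the map of Step 2 together with $\sum_lw_lg_l$ and $\sum_lw_l\ell_lg_l$. The last two expressions are jointly invertible in $(g_l)$, since the three points are not collinear. The limit thus has a regular double point with all $g_l=0$.

Hence $(u_1,u_2,u_3)\mapsto\sum_lu_l$ modulo $W$ has a regular double point, given by two positive triples that are not permutations of each other. This persists when $W$ is replaced by a nearby sum of spaces $L_t$ at a positive value $\theta_0$ of the other types. Let $p_0$ denote the contribution of those types, in local coordinates. As $\tau\to0$, the map
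\[
(\zeta,u)\mapsto\tau^{-1}\Bigl(p_0(\theta_0+\tau\zeta)+\tau\sum_lu_l-p_0(\theta_0)\Bigr)
\]
converges in $C^1$ on compact sets to $Dp_0(\theta_0)\zeta+\sum_lu_l$, which has a regular double point. For small $\tau$, the full model therefore has a regular double point $(v_t),(v_t')$ with positive entries. The multisets $\{v_t\}$ and $\{v_t'\}$ differ, because their three terms of order $\tau$ differ.

\emph{Step 4: the shares differ.} Multiplying by a positive $\lambda\in Y_X$ gives another regular double point, with shares $\sum_h\lambda(h)v_t(h)$ and $\sum_h\lambda(h)v_t'(h)$. Suppose that these lists were rearrangements of each other for every such $\lambda$. By irreducibility of $Y_X$, one permutation would work for all $\lambda$. Since $Y_X$ spans $V$, the two multisets would then coincide. So for some $\lambda$ the lists are not rearrangements of each other. By the inverse function theorem, the same holds throughout a neighborhood. This proves the final assertion, and with it that (i) implies (iii).
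\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Let $|X|=J$, let $Z=X^J\setminus X^\circ$, and put $D=|Z|=J^J-J!$. Take $J^2$ free types with support $X$. For each subset of size $J-1$, take $N$ free types with that support, where $N$ is the largest integer such that $JN(J-1)^2<D$. Each of the latter types has $d_t=(J-1)^2$.

Any $m$ of these subsets together allow at least $mD/J$ histories, by symmetry and averaging. So \eqref{eq:hall} is strict for nonempty sets containing no type with support $X$. For every other nonempty set, $d(S)<D+J^4\leq J^J$, because $J^4\leq J!$ when $J\geq7$. There is thus a history matching with slack.

If $\sum_xu(x)=0$, the additive function $\sum_ju(h_j)$ vanishes on $X^\circ$. Hence $\dim(L_t\cap V_Z)\geq J-1$ for each type with support $X$. The other spaces $L_t$ lie in $V_Z$. The dimensions of these subspaces of $V_Z$ sum to at least
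\[
D-J(J-1)^2+J^2(J-1)>D.
\]
So there is a nonzero relation at every parameter. The argument in Appendix \ref{app:finite} that turns a nonzero relation into a continuum of shares uses no bound on $J$ or on the supports. It shows that $\pi$ is not finitely identifiable.
\end{proof}

\end{document}
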